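# Hybrid Kernel SVGD with Fewer Particles than Dimensions Approximates a Tensor PCA Posterior on Which Langevin Dynamics Mixes Slowly

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein variational gradient descent (SVGD) underestimates variances when it has fewer particles than dimensions. Its hybrid kernel variant (h-SVGD) strengthens the repulsion, at the price of a biased mean field limit. We analyse the finite particle algorithm on a target that is neither log-concave nor factorised: the flat-prior posterior of order three tensor PCA in dimension $d$. Let the signal strength be $d^p$ with $3/4<p<1$, where $3/4$ is the conjectured limit of polynomial time algorithms. We use fixed RBF bandwidths, a small Gaussian initialisation, a small constant step size, $N=\lceil d^{4-4p}\log d\rceil$ particles and the repulsion factor $d/N$. After polynomially many iterations, the particles differ from independent posterior draws by a vanishing fraction of the posterior spread. Their marginals remain correct, on average over coordinates, at every later iteration. Vanilla SVGD finds the same mode but reports only a fraction $N/d$ of the variance. On the same target, Langevin diffusion has a relaxation time that is exponential in $d^{2-2p}$. If the likelihood is raised to a small enough constant power, the h-SVGD guarantees still hold, while Langevin diffusions started from the same particles miss the posterior for that long.

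## 1 Introduction

Stein variational gradient descent (SVGD) approximates a target density $\pi$ with $N$ deterministic interacting particles (Liu & Wang, 2016). Each particle follows a kernel average of the scores, called the driving term, together with a repulsive term. The method is offered as an alternative to Markov chain Monte Carlo, and it is often run with $N$ well below the dimension $d$.

In that regime the particles underestimate the variance of the target (Zhuo et al., 2018). Ba et al. (2022) quantified this collapse for an isotropic Gaussian, under an assumption on the geometry of the fixed point. The hybrid variant h-SVGD gives the two terms separate kernels $k_1$ and $k_2$ (D'Angelo et al., 2021). Anonymous (2025), the starting point of this work, shows that the choice $k_2=ck_1$ has a mean field fixed point proportional to $\pi^{1/c}$. That paper argues from experiments that this overdispersion offsets the collapse, and it asks for a principled choice of $c$. A larger question lies behind this one. Is there a high dimensional inference problem on which such a small, biased ensemble is both accurate and much faster than Langevin dynamics?

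Existing finite particle theory does not answer this. The bounds of Shi & Mackey (2023) and Banerjee et al. (2025) control the kernelised Stein discrepancy. The latter is of order $d/\sqrt N$, which does not tend to zero when $N<d$. Uniform in time propagation of chaos (Balasubramanian et al., 2026) compares the particles with a mean field limit, and for h-SVGD that limit is biased. Exact results for linear kernels concern Gaussian targets or Gaussian approximations (Liu & Wang, 2018; Liu et al., 2023).

We study the question on tensor PCA (Richard & Montanari, 2014). For order three, efficient recovery is possible once the signal strength $\lambda$ exceeds about $d^{3/4}$, and it is believed to be impossible below that scale (Hopkins et al., 2015; Kunisky et al., 2019). Langevin dynamics on the sphere meets a free energy barrier until $\lambda$ is about $d$ (Ben Arous et al., 2020). For point estimation, this gap can be closed by smoothing the landscape (Anandkumar et al., 2017; Damian et al., 2023) or by averaging the trajectory of a chain (Wei et al., 2026; Das & Schramm, 2026). The closest work is that of Biroli et al. (2020), who average gradients over freshly sampled replicas. Their landscape argument for a simplified algorithm predicts that $N$ replicas suffice when $\lambda\gg d/N^{1/4}$.

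We make the following contributions for the flat-prior posterior of this model. They assume fixed RBF bandwidths, a small initialisation and a small step size.

* We prove that the unmodified, discrete time h-SVGD iteration finds the posterior mode when $N=o(d)$ and $d/N^{1/4}\ll\lambda\le d$.
* We determine its dimension averaged variance at all later iterations. For $k_2=ck_1$, this is asymptotically $cN/d$ times the true value. The factor $c=d/N$ gives correct marginals on average over coordinates. If also $N=o(d/\log^2d)$, it gives approximately independent posterior draws during a window of iterations.
* We prove that Langevin diffusion has a superpolynomial relaxation time on the same target when $\lambda\le d^p$ with $p<1$. For a sufficiently tempered likelihood, it also fails from the initialisation used by h-SVGD.

To our knowledge, this is the first superpolynomial separation between finite particle SVGD and Langevin dynamics on a high dimensional posterior. The averaging mechanism and the exponent $1/4$ are due to Biroli et al. (2020). Comparison with signal-free dynamics is also an existing idea (Ben Arous et al., 2020; arXiv:2612.43030), and our relaxation time bound adapts the free energy well of Ben Arous et al. (2020).

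Section 2 describes the algorithm and the target, Section 3 states the results, and Appendix A contains the proofs.

## 2 Background

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_4$, $\|\cdot\|_F$ for the operator, Schatten-4 and Frobenius norms. A matrix $M$ of rank at most $N$ satisfies

$$\|M\|\le\|M\|_4\le\|M\|_F,\qquad \|M\|_4\le N^{1/4}\|M\|,\qquad \|M\|_F\le N^{1/4}\|M\|_4 .$$

Let $\mathbf 1\in\mathbb R^N$ be the vector of ones, let $\Pi=I-\mathbf 1\mathbf 1^\top/N$, and let $\operatorname{diag}M$ be the vector of diagonal entries of $M$. For an order three tensor $B$, set $B[M]_i=\sum_{j,k}B_{ijk}M_{jk}$, $B[y,z]=B[yz^\top]$ and $B[x,y,z]=\langle x,B[y,z]\rangle$. The norm $\|B\|$ is the maximum of $B[x,y,z]$ over unit vectors.

The Wasserstein 2-distance is $W_2$. The $j$-th marginal of a measure $\mu$ is $\mu^{(j)}$, and its dimension averaged marginal variance is $\mathrm{DAMV}(\mu)=d^{-1}\sum_j\operatorname{Var}(\mu^{(j)})$.

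Limits are taken as $d\to\infty$, and $a\lesssim b$ means $a=O(b)$. Implied constants and $o(1)$ bounds are deterministic and uniform in the iteration number. They may depend on the fixed quantities in Section 3.1.

### 2.2 Hybrid Kernel Stein Variational Gradient Descent

Given kernels $k_1,k_2$ and a step size $\epsilon$, h-SVGD iterates

$$x^i_{\ell+1}=x^i_\ell+\frac{\epsilon}{N}\sum_{j=1}^N\Big(k_1(x^j_\ell,x^i_\ell)\nabla\log\pi(x^j_\ell)+\nabla_{x^j_\ell}k_2(x^j_\ell,x^i_\ell)\Big).\tag{1}$$

Vanilla SVGD is the case $k_1=k_2$. We use $k_{\rm RBF}(x,y;h)=\exp(-|x-y|^2/(2h))$. Let $\mu_\ell$ be the empirical measure of the particles and $m_\ell$ its mean. Let $Z_\ell$ be the $N\times d$ matrix with rows $z^i_\ell=x^i_\ell-m_\ell$.

### 2.3 The Tensor PCA Posterior

Let $v\in\mathbb R^d$ be an unknown unit vector, and let $G\in(\mathbb R^d)^{\otimes3}$ have independent standard normal entries. The observation and the target are

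$$Y=\lambda v^{\otimes3}+\nu G,\qquad \pi\propto e^{-V},\qquad V(x)=\tfrac12\|Y-\lambda x^{\otimes3}\|_F^2 .\tag{2}$$

For $\nu=1$, $\pi$ is the posterior under a flat prior on $\mathbb R^d$. For $\nu<1$, it is the tempered posterior in which the likelihood is raised to the power $\nu^2$. We set

$$\sigma^2=\frac1{3\lambda^2},\qquad \eta=\frac{\sqrt d}{\lambda}.$$

Lemma A.1 shows that $\pi$ concentrates within $O(\eta)$ of $v$, with $\mathrm{DAMV}(\pi)=(1+o(1))\sigma^2$.

## 3 Theoretical Results

### 3.1 Definitions and Assumptions

The first two assumptions concern the sizes of the problem and the ensemble.

**(A1)** The constant $\nu\in(0,1]$ is fixed, and $d^{3/4}\le\lambda\le d$.

**(A2)** $N=o(d)$ and $\lambda N^{1/4}/d\to\infty$.

Such an $N$ exists whenever $\lambda/d^{3/4}\to\infty$. The remaining assumptions concern the algorithm.

**(B1)** $k_1=k_{\rm RBF}(\cdot,\cdot;h_1)$ and $k_2=c\,k_{\rm RBF}(\cdot,\cdot;h_2)$, where $h_1,h_2>0$ are fixed and $1\le c=O(d/N)$.

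**(B2)** The step size is constant in $\ell$, with $\epsilon\lambda^2\to0$. The initial particles are $x_0^i=r_0g_i/\sqrt d$, where $r_0=d^{-\alpha}$ for a fixed $\alpha\ge2$. The $g_i\sim\mathcal N(0,I_d)$ are independent of each other and of $G$.

Define

$$\omega=\frac{c\,h_1N}{h_2\,d},\qquad \theta=\sqrt{\frac Nd},\qquad \tau=\frac{\epsilon c}{h_2},\qquad \beta=\frac{h_2}{c\sigma^2},\qquad \gamma_\infty=\frac{h_1N}{\beta}=\omega d\sigma^2,\qquad r_\ell=r_0(1+\tau)^\ell .$$

### 3.2 Finite Particle Guarantee

**Theorem 3.1.** *Assume (A1), (A2), (B1) and (B2). There are a constant $C$ and an event $\Omega$ with $\mathbb P(\Omega)\to1$ such that the following hold with $\ell_*=\lceil C\log d/(\epsilon c)\rceil$.*

*(i) On $\Omega$, simultaneously for all $\ell\ge\ell_*$,*

$$\max_i|x^i_\ell-v|\lesssim\eta,\qquad |m_\ell-\mathbb E_\pi x|^2=o(d\sigma^2),\qquad \frac{\mathrm{DAMV}(\mu_\ell)}{\mathrm{DAMV}(\pi)}=(1+o(1))\,\omega .$$

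*(ii) If $\omega=1$, then*

$$\sup_{\ell\ge\ell_*}\ \mathbb E\Big[1_\Omega\,\frac1d\sum_{j=1}^dW_2^2\big(\mu_\ell^{(j)},\pi^{(j)}\big)\Big]=o(\sigma^2).$$

*(iii) If $\omega=1$, $\ell\ge\ell_*$ and $\epsilon c\,\ell=o(\sqrt{d/N})$, then there are $y^1,\dots,y^N$ that are independent with law $\pi$ given $Y$, and*

$$\max_i\ \mathbb E\big[1_\Omega\,|x^i_\ell-y^i|^2\big]=o(d\sigma^2).$$

These errors are small relative to the spread of the posterior. An ensemble collapsed at the posterior mean would have errors $(1+o(1))\sigma^2$ in (ii) and $(1+o(1))d\sigma^2$ in (iii).

Vanilla SVGD has $\omega=N/d\to0$. For $k_2=ck_1$, the DAMV is asymptotically correct exactly when $c\sim d/N$. This factor diverges, so the associated mean field fixed point is an increasingly flattened power of $\pi$. The offset proposed by Anonymous (2025) is therefore exact to leading order on this target.

### 3.3 Comparison with Langevin Dynamics

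The Langevin diffusion is $dx_t=-\nabla V(x_t)\,dt+\sqrt2\,dw_t$, where $w$ is a Brownian motion. Its relaxation time is $\sup_\varphi\operatorname{Var}_\pi(\varphi)/\mathbb E_\pi|\nabla\varphi|^2$.

**Theorem 3.2.** *Assume (A1) and $\lambda\le d^p$ for a fixed $p<1$, and put $\Lambda=d^2/\lambda^2$. There are absolute constants $\kappa,\nu_0>0$ such that the following hold for large $d$.*

*(i) With probability tending to one, the relaxation time is at least $e^{\kappa\Lambda}$.*

*(ii) Suppose $\nu\le\nu_0$, and start the diffusion from one of the initial particles in (B2). With probability at least $1-e^{-2\kappa\Lambda}$, we have $|x_t|\le2\eta^{1/3}$ for all $t\le e^{\kappa\Lambda}$.*

The ball in (ii) shrinks to the origin, whereas $\pi$ concentrates near the unit vector $v$. By a union bound, even $e^{\kappa\Lambda}$ separate chains all miss the posterior. Substituting parameters into the two theorems gives the separation.

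**Corollary 3.3.** *Fix $p\in(3/4,1)$ and $\nu\in(0,1]$, and let $\lambda=d^p$. Initialise as in (B2), and take*

$$N=\lceil d^{4-4p}\log d\rceil,\qquad k_1=k_{\rm RBF}(\cdot,\cdot;1),\qquad k_2=\frac dN\,k_1,\qquad \epsilon=\frac1{\lambda^2\log d}.$$

*Then all three conclusions of Theorem 3.1 hold at iteration $\ell_*=O(d^{3-2p}\log^3d)$. With probability tending to one, the Langevin relaxation time is at least $\exp(\kappa d^{2-2p})$. If $\nu\le\nu_0$, then with probability tending to one, the $N$ diffusions started from the same particles all stay at distance $1-o(1)$ from $v$ for that long.*

### 3.4 The Two Phases of the Dynamics

Theorem 3.1 follows from a description of the whole trajectory. In the first phase, repulsion inflates the cloud without changing its shape, while the driving term moves it as a rigid body. The variance of the cloud along $v$ produces a force towards $v$, and averaging over the particles suppresses the competing noise. Below, $\delta$ is a small absolute constant fixed in Appendix A.

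**Proposition 3.4.** *Under the assumptions of Theorem 3.1, on $\Omega$ there is an iteration $\ell_1\lesssim\tau^{-1}\log d$ with*

$$r_{\ell_1}\lesssim\frac{\sqrt d}\beta,\qquad |m_{\ell_1}-v|\le\delta+o(1),\qquad \Big\|\frac{Z_{\ell_1}}{r_{\ell_1}}-\frac{Z_0}{r_0}\Big\|_F\lesssim d^{-1/2}.$$

In the second phase, the mean settles and the cloud grows until the two terms balance. Let $x^*$ be the minimiser of $V$.

**Proposition 3.5.** *Under the assumptions of Theorem 3.1, on $\Omega$ and for all $\ell\ge\ell_*$,*

$$|m_\ell-x^*|+|Z_\ell v|\lesssim\theta\sqrt{\gamma_\infty},\qquad \Big\|\frac{Z_\ell Z_\ell^\top}{\gamma_\infty}-\Pi\Big\|\lesssim\theta,\qquad \Big\|\frac{Z_\ell}{\sqrt{\gamma_\infty}}-\frac{Z_0}{r_0}\Big\|\lesssim\theta\tau\ell .$$

The particles thus stay close to a regular simplex forever. A direct linearisation about $x^*$ does not prove this. The naive bound on the quadratic remainder, relative to the linear term, is $\sqrt N\eta$, which diverges when $\lambda$ is near $d^{3/4}$. The proof instead shows that the particles remain almost equidistant from their mean, using a contraction in the Schatten-4 norm.

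## 4 Conclusion

On the flat-prior posterior of order three tensor PCA, h-SVGD with $o(d)$ particles, tuned as in Corollary 3.3, is accurate in polynomial time for every exponent $p\in(3/4,1)$. Langevin diffusion has a superpolynomial relaxation time throughout this range. Averaging in the driving term locates the mode, and the repulsion factor $d/N$ restores the variance.

The results have three main limits.

* A scalar factor suffices because this posterior is asymptotically isotropic apart from the direction $v$. We do not claim that the variance along $v$ is recovered.
* The median heuristic, AdaGrad and initialisations of unit size are not covered.
* The comparison is with plain Langevin diffusion, not with its averaged or restarted variants. Failure from the same initialisation is proved only for $\nu\le\nu_0$.

## References

Anandkumar, A., Deng, Y., Ge, R. and Mobahi, H. Homotopy analysis for tensor PCA. COLT, 2017.

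Anonymous. Submission to ICLR 2025 on the mean field theory of hybrid kernel SVGD, 2025.

Ba, J., Erdogdu, M., Ghassemi, M., Sun, S., Suzuki, T., Wu, D. and Zhang, T. Understanding the variance collapse of SVGD in high dimensions. ICLR, 2022.

Balasubramanian, K., Banerjee, S. and Korba, A. Uniform-in-time propagation-of-chaos for Stein variational gradient descent. arXiv:2607.00149, 2026.

Banerjee, S., Balasubramanian, K. and Ghosal, P. Improved finite-particle convergence rates for Stein variational gradient descent. ICLR, 2025.

Ben Arous, G., Gheissari, R. and Jagannath, A. Algorithmic thresholds for tensor PCA. Annals of Probability, 2020.

Biroli, G., Cammarota, C. and Ricci-Tersenghi, F. How to iron out rough landscapes and get optimal performances: averaged gradient descent and its application to tensor PCA. Journal of Physics A, 2020.

Damian, A., Nichani, E., Ge, R. and Lee, J. Smoothing the landscape boosts the signal for SGD. NeurIPS, 2023.

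D'Angelo, F., Fortuin, V. and Wenzel, F. On Stein variational neural network ensembles. arXiv:2106.10760, 2021.

Das, A. and Schramm, T. Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, Parts I and II. arXiv:2610.16705 and arXiv:2610.38206, 2026.

Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.

Gross, L. Logarithmic Sobolev inequalities. American Journal of Mathematics, 1975.

Hopkins, S., Shi, J. and Steurer, D. Tensor principal component analysis via sum-of-squares proofs. COLT, 2015.

Kunisky, D., Wein, A. and Bandeira, A. Notes on computational hardness of hypothesis testing. 2019.

Liu, Q. and Wang, D. Stein variational gradient descent: a general purpose Bayesian inference algorithm. NeurIPS, 2016.

Liu, Q. and Wang, D. Stein variational gradient descent as moment matching. NeurIPS, 2018.

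Liu, T., Ghosal, P., Balasubramanian, K. and Pillai, N. Towards understanding the dynamics of Gaussian-Stein variational gradient descent. NeurIPS, 2023.

*Optimal observation time and query complexity for spherical tensor PCA.* arXiv:2612.43030.

Richard, E. and Montanari, A. A statistical model for tensor PCA. NeurIPS, 2014.

Shi, J. and Mackey, L. A finite-particle convergence rate for Stein variational gradient descent. NeurIPS, 2023.

Talagrand, M. Transportation cost for Gaussian and other product measures. GAFA, 1996.

Wei, S., Damian, A. and Lee, J. Improved high-dimensional estimation with Langevin dynamics and stochastic weight averaging. arXiv:2603.06028, 2026.

Zhuo, J., Liu, C., Shi, J., Zhu, J., Chen, N. and Zhang, B. Message passing Stein variational gradient descent. ICML, 2018.

## A Proofs

Throughout, $d$ is large. We often drop the index $\ell$, and a prime then denotes the next iterate. The four assumptions together give $N\to\infty$, $\theta\to0$ and

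$$N^{1/4}\eta=o(\theta),\qquad \eta\sqrt d=o(N^{1/4}),\qquad \gamma_\infty\lesssim\eta^2,\qquad d\sqrt N\lesssim\beta\lesssim d^2,\qquad \tau\beta\to0.\tag{3}$$

Let $B$ be the symmetrisation of $\nu G/\lambda$. For unit vectors, $G[x,y,z]$ is standard normal. A union bound over a $1/6$-net of the sphere therefore gives an absolute constant $C_B$ such that $\Omega_B=\{\|B\|\le C_B\nu\eta\}$ has probability at least $1-e^{-d}$.

Up to an additive constant, $V=U/\sigma^2$, where

$$U(x)=\tfrac16\|x^{\otimes3}-v^{\otimes3}\|_F^2-\tfrac13B[x,x,x],\qquad F(x):=-\nabla U(x)=\langle v,x\rangle^2v-|x|^4x+B[x,x].$$

On $\Omega_B$ we have $\|D^2F(x)\|\lesssim1+|x|^3$ for all $x$. For $|x|\le3$ we also have

$$|F(x)|\lesssim|x|^2,\qquad \|DF(x)\|\lesssim|x|,\qquad \|DF(x)+I+2vv^\top\|\lesssim|x-v|+\eta .\tag{4}$$

Fix an absolute $\delta\in(0,1/100)$ such that $-4I\preceq DF\preceq-I/2$ on the ball $\mathcal D=\{|x-v|\le20\delta\}$.

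**Lemma A.1.** *Assume (A1). On $\Omega_B$, the potential has a unique minimiser $x^*$. It satisfies $|x^*-v|\lesssim\eta$, and $|x-x^*|\le2|F(x)|$ for $x\in\mathcal D$. Moreover,*

$$W_2^2\big(\pi,\mathcal N(x^*,\sigma^2I)\big)=o(d\sigma^2).$$

*Proof.* The function $U$ is $\frac12$-strongly convex on $\mathcal D$, and $|F(v)|\lesssim\eta$. Hence $F$ has a unique zero $x^*$ in $\mathcal D$, and both distance bounds hold.

The first term of $U$ depends only on $|x|$ and $\langle v,x\rangle$, and it vanishes only at $v$. So $U\gtrsim1+|x|^6$ outside $\mathcal D$, while $U(x^*)\le U(v)=O(\eta)$. Write $y=x-x^*$. It follows that $U(x)-U(x^*)\ge\kappa_1|y|^2$ everywhere, for an absolute $\kappa_1>0$. Also $U(x)-U(x^*)\le2|y|^2$ for $|y|\le\delta$. Since $d\sigma^2=\eta^2/3\to0$, comparing Gaussian integrals gives

$$\mathbb E_\pi\exp\Big(\frac{\kappa_1|y|^2}{2\sigma^2}\Big)\le e^{O(d)} .$$

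Therefore $\mathbb E_\pi|y|^k\lesssim\eta^k$ for each fixed $k$.

By Taylor's theorem, $F(x)=-y-2\langle v,y\rangle v+e(x)$ with $|e(x)|\lesssim\eta|y|+|y|^2+|y|^5$. Thus $\mathbb E_\pi|e|^2\lesssim\eta^4$. Integration by parts gives $\mathbb E_\pi\langle v,y\rangle\langle v,F\rangle=-\sigma^2$, and so

$$3\,\mathbb E_\pi\langle v,y\rangle^2=\sigma^2+O(\eta^3)=o(\eta^2).$$

The Gaussian transport and logarithmic Sobolev inequalities (Talagrand, 1996; Gross, 1975) together state that

$$W_2^2\big(\rho,\mathcal N(a,\sigma^2I)\big)\le\mathbb E_\rho|\sigma^2\nabla\log\rho+x-a|^2$$

for every smooth positive density $\rho$ with finite second moment. For $\rho=\pi$ and $a=x^*$, the right side is $\mathbb E_\pi|F+y|^2=o(\eta^2)$. ∎

The next lemma separates the motion of the mean from that of the cloud. Let $\Gamma=ZZ^\top$, let $\mathbf F$ be the matrix with rows $F(x^i)$, and let $\tilde F=\Pi\mathbf F$.

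**Lemma A.2.** *Assume (B1) and $R:=\|Z\|\le1$. Then (1) can be written as*

$$m'=m+\tau\beta\bar k\,\Phi,\qquad \Phi=\Phi(m,Z)=\frac1N\sum_i(1+\xi_i)F(m+z^i),\tag{5}$$

$$Z'=(1+\tau)Z+\frac{\tau}{\gamma_\infty}(\Gamma+H_1)\tilde F+\xi\,(m'-m)^\top+\tau H_2Z.\tag{6}$$

*Here $\bar k,\xi,H_1,H_2$ depend only on $Z$, and*

$$|\bar k-1|+\max_i|\xi_i|+\|H_2\|\lesssim R^2,\qquad \|H_1\|\lesssim R^4 .$$

*The weights $(1+\xi_i)/N$ are positive and sum to one. Each $\xi_i$ is $O(1)$-Lipschitz in $Z$ for the operator norm.*

*Proof.* Let $K$ and $K_2$ be the Gram matrices of $k_1$ and $k_2/c$. Since $|z^i|\le R$, their entries are $1+O(R^2)$, bounded below, and $O(1)$-Lipschitz in $Z$.

Let $D_2$ be the diagonal matrix of row sums of $K_2$. The repulsive increment is $\tau(D_2-K_2)Z/N$, and its rows sum to zero. As $\mathbf 1^\top Z=0$, it equals $\tau(Z+H_2Z)$ with

$$H_2=(D_2/N-I)-(K_2-\mathbf 1\mathbf 1^\top)/N .$$

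Next put

$$S=\mathbf 1^\top K\mathbf 1,\qquad \bar k=S/N^2,\qquad \mathbf 1+\xi=NK\mathbf 1/S,\qquad K^\circ=K-K\mathbf 1\mathbf 1^\top K/S .$$

Then $K^\circ\mathbf 1=0$, and the driving increment is

$$\frac{\tau\beta}NK\mathbf F=(\mathbf 1+\xi)(\tau\beta\bar k\,\Phi)^\top+\frac{\tau\beta}NK^\circ\tilde F .$$

This gives (5) and (6) with $H_1=h_1K^\circ-\Gamma$. Only the bound on $H_1$ remains.

Let $w_i=e^{-|z^i|^2/(2h_1)}$. Then $K=ww^\top+M$ with $M_{ij}=w_iw_j(e^{\Gamma_{ij}/h_1}-1)$. The $k$-th entrywise power of $\Gamma$ has norm at most $\|\Gamma\|^k=R^{2k}$, so $\|M-\Gamma/h_1\|\lesssim R^4$. For a unit vector $y\perp\mathbf 1$,

$$y^\top K^\circ y=\min_t\,(y-t\mathbf 1)^\top K(y-t\mathbf 1).$$

The minimiser is $t_1=y^\top\xi/N$, while the choice $t_2=w^\top y/w^\top\mathbf 1$ annihilates the term $ww^\top$. Both are $O(R^2/\sqrt N)$. Since $\Gamma\mathbf 1=0$, both satisfy

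$$(y-t\mathbf 1)^\top M(y-t\mathbf 1)=y^\top\Gamma y/h_1+O(R^4).$$

Using $t_1$ and $K\succeq M$ for the lower bound, and $t_2$ for the upper bound, gives $|y^\top H_1y|\lesssim R^4$. The claim follows because $H_1$ is symmetric and $H_1\mathbf 1=0$. ∎

Put $\varrho_\ell=r_\ell/\sqrt d$. By (3) and (B2), $\beta\varrho_0<1$. Let $\ell_0$ be the first index with $\beta\varrho_{\ell_0}\ge1$, and set $L=\ell_0+\lceil7/(\delta\tau)\rceil$. Then

$$\tau L\lesssim\log d,\qquad r_L\lesssim\sqrt d/\beta\lesssim(dN)^{-1/2}.\tag{7}$$

Let $\hat Z_0=Z_0/r_0$, $E_0=\hat Z_0\hat Z_0^\top-\Pi$ and $\Sigma_0=\hat Z_0^\top\hat Z_0/N$. Define the signal-free recursion

$$u_0=m_0,\qquad u_{\ell+1}=u_\ell+\tau\beta\big(B[u_\ell,u_\ell]+r_\ell^2B[\Sigma_0]\big).\tag{8}$$

**Lemma A.3.** *Under the assumptions of Theorem 3.1, there is an event $\Omega\subset\Omega_B$ with $\mathbb P(\Omega)\to1$ on which*

*(a) $\|E_0\|\lesssim\theta$, $|m_0|\lesssim r_0/\sqrt N$ and $|\hat Z_0v|=(1+o(1))\theta$;*

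*(b) $\sum_{k\ge1}4^k|\Pi\operatorname{diag}(E_0^k)|\le1$;*

*(c) $|u_\ell|\le N^{-1/4}r_\ell$ and $|\langle v,u_\ell\rangle|\le N^{-1/4}\varrho_\ell$ for all $\ell\le L$.*

*The event is invariant when $G$ and the initial particles are transformed by a common orthogonal matrix that fixes $v$.*

*Proof.* (a) For $n\le d$, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt n+s$ of $\sqrt d$ with probability at least $1-2e^{-s^2/2}$ (Davidson & Szarek, 2001). Apply this on $\mathbf 1^\perp$ with $n=N-1$ and $s=\sqrt N$. The other two bounds follow from chi-squared concentration.

(b) The law of $E_0$ is invariant under orthogonal conjugation on $\mathbf 1^\perp$. Condition on its eigenvalues. Then each $(E_0^k)_{ii}$ is distributed as the same quadratic form, of norm at most $\|E_0\|^k$, evaluated at a uniform unit vector in $\mathbb R^{N-1}$. By the Poincaré inequality on the sphere, its variance is $O(\|E_0\|^{2k}/N)$, uniformly in $k$. So $|\Pi\operatorname{diag}(E_0^k)|$ has conditional mean $O(\|E_0\|^k)$. When $\|E_0\|\lesssim\theta$, the sum in (b) has conditional mean $O(\theta)$, and Markov's inequality applies.

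(c) Given $Z_0$, the vector $B[\Sigma_0]$ is a linear image of $G$ under a map of norm at most $\|\Sigma_0\|_F/\lambda$. Also $\|\Sigma_0\|_F\lesssim N^{-1/2}$ by (a). Hence $|B[\Sigma_0]|\lesssim\eta/\sqrt N$ with probability tending to one. Let $\Omega'$ be the event on which this bound, $\Omega_B$ and the first two bounds of (a) hold. Put

$$D_\ell=\frac{|u_0|}{r_0}+\sum_{j<\ell}\frac{|u_{j+1}-u_j|}{r_j},$$

so that $|u_\ell|\le r_\ell D_\ell$. Suppose that $\ell\le L$ and that $|u_j|\le N^{-1/4}r_j$ for all $j<\ell$. Then on $\Omega'$, by (3) and (7),

$$D_\ell\lesssim N^{-1/2}\Big(1+\beta\eta\sum_{j<\ell}\tau r_j\Big)\lesssim N^{-1/2}(1+\eta\sqrt d)=o(N^{-1/4}).$$

Induction gives the first bound.

The recursion (8) does not involve $v$, and $\Omega'$ is invariant under all orthogonal maps. So on $\Omega'$, the vector $u_0$ and each increment $u_{j+1}-u_j$ have rotation invariant laws. Let $D^v$ be defined like $D_L$, with $|\langle v,\cdot\rangle|$ in place of $|\cdot|$. Then

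$$\mathbb E[1_{\Omega'}D^v]\le d^{-1/2}\,\mathbb E[1_{\Omega'}D_L]=o(d^{-1/2}N^{-1/4}).$$

Since $|\langle v,u_\ell\rangle|\le r_\ell D^v$, Markov's inequality gives the second bound. All the conditions imposed are invariant under orthogonal maps that fix $v$. ∎

The next two proofs are deterministic on $\Omega$.

**Proof of Proposition 3.4.** Define

$$\Delta=m-u,\qquad a=\langle v,\Delta\rangle,\qquad \Delta^\perp=\Delta-av,\qquad q=a^2+\varrho^2,\qquad \zeta=\|Z/r-\hat Z_0\|_F .$$

Call an index *good* if it is less than $L$ and

$$0\le a<1-\delta,\qquad |\Delta^\perp|^2\le\delta q/4,\qquad \zeta\le N^{1/4}d^{-1/2}.$$

Index $0$ is good. At a good index we have $|\Delta|\le1$, $\|Z\|\le2r$, $|x^i-\Delta|\lesssim r$ and $|x^i|\lesssim a+r$. By (7), we also have $r^4=o(\varrho^2)$.

*Step 1: the mean.* Consider a good index. By (4) and Lemma A.2, $\bar k\Phi$ differs from the unweighted average of the $F(x^i)$ by $O(r^2(a+r)^2)=o(q)$. That average is

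$$\Big(\langle v,m\rangle^2+\frac{|Zv|^2}N\Big)v+B[m,m]+\frac1NB[Z^\top Z]-\frac1N\sum_i|x^i|^4x^i .$$

Lemma A.3 and (3) give

$$\begin{aligned}
\langle v,m\rangle^2+|Zv|^2/N&=(a+o(\varrho))^2+(1+o(1))\varrho^2=q+o(q),\\
|B[m,m]-B[u,u]|&\lesssim\eta N^{-1/4}r\sqrt q+\eta q=o(q),\\
|B[Z^\top Z]/N-r^2B[\Sigma_0]|&\lesssim\eta r^2\zeta/\sqrt N=o(\varrho^2),\\
\big||x^i|^4x^i-|\Delta|^4\Delta\big|&\lesssim r(a+r)^4=o(q).
\end{aligned}$$

The third line uses $B[y,y]-B[z,z]=B[y-z,y+z]$ row by row, followed by Cauchy–Schwarz. Subtracting (8) from (5) yields

$$\Delta'-\Delta=\tau\beta\big(qv-|\Delta|^4\Delta+o(q)\big).$$

Now $|\Delta|^4a\le(1-\delta)|\Delta|^2\le(1-3\delta/4)q$. Therefore

$$\tfrac\delta2\,\tau\beta q\le a'-a\le2\tau\beta q,\qquad |(\Delta^\perp)'|\le|\Delta^\perp|+o(1)\,(a'-a).\tag{9}$$

*Step 2: the shape.* At a good index, (4) gives $\|\tilde F\|_F\lesssim\sqrt N\,r(a+r)$ and $|m'-m|\lesssim\tau\beta(a+r)^2$. Also $|\xi|\lesssim\sqrt Nr^2$. Dividing (6) by $r'=(1+\tau)r$, we obtain

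$$\zeta'-\zeta\lesssim\sqrt N\,r\,\tau\beta(a^2+r^2)+\tau\sqrt Nr^2.\tag{10}$$

*Step 3: induction.* Let $\ell_1\le L$ be the first index that is not good. Summing (9) gives

$$0\le a_{\ell_1}\le1-\delta+o(1),\qquad |\Delta^\perp_{\ell_1}|\le o(1)\,a_{\ell_1},\qquad \sum_{j<\ell_1}\tau\beta a_j^2\lesssim1 .$$

Moreover, $\sum_{j<L}\tau\beta r_j^2\lesssim\beta r_L^2\lesssim1$. Summing (10) then gives $\zeta_{\ell_1}\lesssim\sqrt Nr_L\lesssim d^{-1/2}$. Since $N\to\infty$, the conditions on $\Delta^\perp$ and $\zeta$ still hold at $\ell_1$. So either $a_{\ell_1}\ge1-\delta$ or $\ell_1=L$.

To exclude the second case, put $y=\beta a$. At a good index $j\ge\ell_0$, (9) gives $y'-y\ge s:=\frac\delta2\tau(y^2+1)$. Since $\tau y\le\tau\beta\to0$, we have $s=o(1+y)$. Hence

$$\arctan y'-\arctan y\ge\frac{s}{1+(y+s)^2}\ge\frac{\delta\tau}4 .$$

There are therefore at most $2\pi/(\delta\tau)<L-\ell_0$ such indices, and $\ell_1<L$. Finally, at $\ell_1$ we have $|m-v|\le|1-a|+|\Delta^\perp|+|u|\le\delta+o(1)$. The bounds on $\ell_1$ and $r_{\ell_1}$ follow from (7). ∎

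**Proof of Proposition 3.5.** For $\ell\ge\ell_1$, define scalars by

$$\gamma_{\ell_1}=r_{\ell_1}^2,\qquad \psi=\frac\gamma{\gamma_\infty},\qquad \gamma'=\gamma\,(1+\tau(1-\psi))^2,\qquad \chi=\frac{\tau\psi}{1+\tau(1-\psi)},\qquad t_\ell=\Big(1-\frac{\tau\beta}4\Big)^{\ell-\ell_1}.$$

We have $\psi_{\ell_1}\lesssim d/(\beta N)\to0$. The map $\psi\mapsto\psi(1+\tau(1-\psi))^2$ is increasing on $[0,1]$ and fixes $1$. So $\gamma_\ell$ increases and stays at most $\gamma_\infty$. Put

$$\hat Z=Z/\sqrt\gamma,\qquad E=\hat Z\hat Z^\top-\Pi,\qquad b=\hat Zv .$$

*Step 1: a reference sequence.* Let

$$P_\chi(e)=(1+e)(1-\chi e)^2-1=(1-2\chi)e-(2\chi-\chi^2)e^2+\chi^2e^3 .$$

For matrices $M_1,M_2$ of operator norm at most $1/4$, telescoping the powers gives

$$\|P_\chi(M_1)-P_\chi(M_2)\|_4\le(1-\chi)\|M_1-M_2\|_4.\tag{11}$$

In the same way, $|P_\chi(e)|\le|e|$ for complex $e$ with $|e|\le1/4$.

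Set $E^\circ_{\ell_1}=E_0$ and $E^\circ_{\ell+1}=P_{\chi_\ell}(E^\circ_\ell)$. Then $E^\circ_\ell$ is a polynomial in $E_0$. This polynomial vanishes at zero and maps the disc of radius $1/4$ into itself, so Cauchy's estimate bounds its $k$-th coefficient by $4^k$. By Lemma A.3,

$$\|E^\circ_\ell\|\lesssim\theta,\qquad |\Pi\operatorname{diag}E^\circ_\ell|\le1.\tag{12}$$

Call an index $\ell\ge\ell_1$ *regular* if $|m-v|\le12\delta$ and $\|E-E^\circ\|_4\le1/8$. Proposition 3.4 shows that $\ell_1$ is regular, and that

$$|b_{\ell_1}|+\|E_{\ell_1}-E^\circ_{\ell_1}\|_4\lesssim\theta.\tag{13}$$

We prove by induction that every later index is regular. At a regular index, $\|E\|\le1/4$ and $R=\|Z\|$ is of order $\sqrt\gamma\lesssim\eta$. In particular $N^{1/4}R\lesssim\theta$.

*Step 2: the centred scores.* Consider a regular index, and put $s_i=2\langle m,z^i\rangle+|z^i|^2$. Expanding $F$ gives

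$$F(m+z^i)=F(m)+DF(m)z^i-2|m|^2|z^i|^2m+Q_i,$$

$$Q_i=\langle v,z^i\rangle^2v+B[z^i,z^i]-2|m|^2s_iz^i-s_i^2(m+z^i).$$

We have $\sum_i\langle v,z^i\rangle^4\le R^4$, $\max_i|s_i|\lesssim R$ and $(\sum_is_i^2)^{1/2}\lesssim R+\sqrt NR^2$. Hence

$$\Big(\sum_i|Q_i|^2\Big)^{1/2}\lesssim R^2+\eta\sqrt NR^2+\sqrt NR^3\lesssim\theta\sqrt\gamma .$$

After centring over $i$, the terms $|z^i|^2m$ form a rank one matrix. By (12), its norm is at most a constant times

$$|\Pi\operatorname{diag}\Gamma|=\gamma\,|\Pi\operatorname{diag}E|\le\gamma\,(1+\|E-E^\circ\|_F)\lesssim\gamma N^{1/4}\lesssim\theta\sqrt\gamma .$$

Using (4) for the linear term, we conclude that

$$\|\tilde F\|\lesssim\sqrt\gamma,\qquad \|\tilde F+Z+2Zvv^\top\|_4\lesssim\sqrt\gamma\,\big(\theta+N^{1/4}|m-v|\big).\tag{14}$$

*Step 3: the mean.* At a regular index $|m'-m|=o(1)$, so the segments from $m+z^i$ to $m'+z^i$ lie in $\mathcal D$. By (5),

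$$\Phi(m',Z)=(I+\tau\beta\bar kJ)\,\Phi(m,Z),$$

where $J$ is an average of values of $DF$ on $\mathcal D$. Thus $|\Phi(m',Z)|\le(1-\tau\beta/3)|\Phi|$. Lemma A.2 and (14) also give

$$|\Phi(m',Z')-\Phi(m',Z)|\lesssim\|Z'-Z\|\lesssim\tau\sqrt\gamma+\sqrt N\gamma\,\tau\beta|\Phi| .$$

Since $\sqrt N\gamma\lesssim\theta^2\to0$, it follows that $|\Phi'|\le(1-\tau\beta/4)|\Phi|+O(\tau\sqrt\gamma)$. Initially, $|\Phi_{\ell_1}|\le4\delta+o(1)\le5\delta$.

Suppose that all indices in $[\ell_1,\ell)$ are regular. Then $m_\ell\in\mathcal D$ and $\|Z_\ell\|=o(1)$. Since $\gamma$ increases,

$$|\Phi_\ell|\le5\delta\,t_\ell+O(\sqrt{\gamma_\ell}/\beta).\tag{15}$$

The rows of $Z$ sum to zero, so $|\Phi-F(m)|\lesssim\|Z\|^2$. Lemma A.1 now gives $|m_\ell-v|\le10\delta+o(1)$, which is the first regularity condition at $\ell$. If $\ell$ is regular as well, the same argument gives

$$|m_\ell-x^*|\lesssim t_\ell+\theta\sqrt{\gamma_\ell},\qquad |m_\ell-v|\lesssim t_\ell+\eta.\tag{16}$$

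*Step 4: the shape.* Suppose that all indices from $\ell_1$ to the current one are regular. Insert (14) into (6) and divide by $\sqrt{\gamma'}$. This gives

$$\hat Z'=(I-\chi E)\hat Z-2\chi(\Pi+E)\,bv^\top+\mathcal E.\tag{17}$$

The error $\mathcal E$ has four sources. By (14)–(16), their Schatten-4 norms are bounded up to constants as follows.

* The remainder in (14) contributes $\tau\psi(\theta+N^{1/4}t_\ell)$.
* The term with $H_1$ contributes $\tau\psi\gamma N^{1/4}$.
* The term with $H_2$ contributes $\tau\gamma N^{1/4}=\tau\psi\gamma_\infty N^{1/4}$.
* The term with $\xi$ contributes $\tau\beta\sqrt{N\gamma}\,|\Phi|\lesssim\tau\beta\sqrt{N\gamma}\,t_\ell+\tau\psi\sqrt N\gamma_\infty$.

By (3), therefore,

$$\|\mathcal E_\ell\|_4\lesssim\chi_\ell\theta+e_\ell,\qquad e_\ell=\tau t_\ell\big(N^{1/4}+\beta\sqrt{N\gamma_\ell}\big).$$

We have $\sqrt{\gamma_\ell}\le r_{\ell_1}(1+\tau)^{\ell-\ell_1}$ and $(1+\tau)(1-\tau\beta/4)\le1-\tau\beta/5$. Hence

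$$\sum_{\ell\ge\ell_1}e_\ell\lesssim N^{1/4}/\beta+\sqrt Nr_{\ell_1}\lesssim\theta .$$

Since $\Pi b=b$, (17) gives $b'=((1-2\chi)I-3\chi E)b+\mathcal Ev$. Since $\Pi E=E$, it also gives $\|E'-P_\chi(E)\|_4\lesssim\chi|b|+\|\mathcal E\|_4$. Using $\|E\|\le1/4$ and (11),

$$|b'|\le(1-\chi)|b|+O(\chi\theta+e_\ell),$$

$$\|E'-(E^\circ)'\|_4\le(1-\chi)\|E-E^\circ\|_4+O(\chi|b|+\chi\theta+e_\ell).$$

Any nonnegative sequence with $y_{j+1}\le(1-\chi_j)y_j+A\chi_j+f_j$, where $A,f_j\ge0$, satisfies $y_j\le y_{\ell_1}+A+\sum_if_i$. Apply this first to $|b|$ and then to $\|E-E^\circ\|_4$, starting from (13). Both are $O(\theta)$ at the next index, with constants independent of $\ell$. This is the second regularity condition, so the induction is complete.

By (12), $\|E_\ell\|\lesssim\theta$ for all $\ell\ge\ell_1$. Then (17) gives $\|\hat Z'-\hat Z\|\lesssim\tau\theta+e_\ell$. Together with Proposition 3.4, this yields $\|\hat Z_\ell-\hat Z_0\|\lesssim\theta(1+\tau\ell)$.

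*Step 5: the number of iterations.* We have $\psi_{\ell_1}\ge r_0^2$. While $\psi\le1/2$, we have $\psi'\ge(1+\tau)\psi$. Afterwards, $1-\psi'\le(1-\tau)(1-\psi)$. So if $C$ is large enough, every $\ell\ge\ell_*$ satisfies $1-\psi_\ell\le1/d$ and $t_\ell\le e^{-\beta/4}\le\theta\sqrt{\gamma_\infty}$. The stated bounds now follow from (16) and Step 4. ∎

**Proof of Theorem 3.1.** (i) By Proposition 3.5,

$$\mathrm{DAMV}(\mu_\ell)=\frac{\operatorname{tr}(Z_\ell Z_\ell^\top)}{Nd}=(1+o(1))\,\omega\sigma^2 .$$

Both the mean and the square root of the total variance are 1-Lipschitz in $W_2$. So Lemma A.1 gives $|\mathbb E_\pi x-x^*|^2=o(d\sigma^2)$ and $\mathrm{DAMV}(\pi)=(1+o(1))\sigma^2$. The remaining claims follow from Proposition 3.5, since $\gamma_\infty\lesssim\eta^2$.

(ii) Here $\gamma_\infty=d\sigma^2$. For $y\in\mathbb R^N$, let $\mathcal W(y)$ be the $W_2$ distance between the empirical law of the entries of $y$ and $\mathcal N(0,1)$. This function is $N^{-1/2}$-Lipschitz. Let $A$ have rows $(x^i_\ell-x^*)/\sqrt{\gamma_\infty}$, and let $\mathbf e_j$ be the standard basis of $\mathbb R^d$. Projecting an optimal coupling in Lemma A.1 onto the coordinates gives

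$$\sum_jW_2^2\big(\pi^{(j)},\mathcal N(x_j^*,\sigma^2)\big)=o(d\sigma^2).$$

It therefore suffices to show that $d^{-1}\sum_j\mathbb E[1_\Omega\,\mathcal W(\sqrt d\,A\mathbf e_j)^2]\to0$, uniformly in $\ell\ge\ell_*$.

Let $\tilde A=Z_\ell(I-vv^\top)/\sqrt{\gamma_\infty}$. On $\Omega$, Proposition 3.5 gives $\|A-\tilde A\|_F^2\lesssim N\theta^2$ and $\|\tilde A\tilde A^\top-\Pi\|\lesssim\theta$. The first bound allows us to replace $A$ by $\tilde A$.

The iteration commutes with orthogonal maps that fix $v$, and such maps preserve both $\Omega$ and the law of the inputs. So we may replace $\tilde A\mathbf e_j$ by $(1-v_j^2)^{1/2}\tilde Ag/|g|$, where $g\sim\mathcal N(0,I-vv^\top)$ is independent of everything else. Given $\tilde A$, on $\Omega$,

$$\mathbb E\,\big|\sqrt d\,(1-v_j^2)^{1/2}\tilde Ag/|g|-\tilde Ag\big|^2\lesssim1+Nv_j^2 .$$

The vector $\tilde Ag$ has the law of $(\tilde A\tilde A^\top)^{1/2}\tilde g$ with $\tilde g\sim\mathcal N(0,I_N)$, and

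$$\mathbb E\,|(\tilde A\tilde A^\top)^{1/2}\tilde g-\tilde g|^2\lesssim1+N\theta^2 .$$

The required average is thus $O(\theta^2+N^{-1}+d^{-1}+\mathbb E\,\mathcal W(\tilde g)^2)$. This tends to zero, because the empirical measure of an independent normal sample converges in $W_2$ in mean square.

(iii) The assumption on $\ell$ says that $\theta\tau\ell\to0$. Proposition 3.5 and Lemma A.3(a) then give

$$\max_i|x^i_\ell-x^*-\sigma g_i|=o(\sigma\sqrt d)\quad\text{on }\Omega .$$

Let $y^i$ be the image of $g_i$ under the optimal transport map from $\mathcal N(0,I_d)$ to $\pi$. Given $Y$, the $y^i$ are independent with law $\pi$. Each pair $(x^*+\sigma g_i,\,y^i)$ is an optimal coupling of $\mathcal N(x^*,\sigma^2I)$ and $\pi$. Lemma A.1 and the triangle inequality complete the proof. ∎

**Proof of Theorem 3.2.** Put $x=\eta^{1/3}z$ and $\bar B=B/\eta$, so that $\|\bar B\|\le C_B\nu$ on $\Omega_B$. Up to an additive constant,

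$$V=d\,\Big(\tfrac12|z|^6-\bar B[z,z,z]-\eta^{-1}\langle v,z\rangle^3\Big).$$

Let $a=a_0\eta$ for a small absolute constant $a_0$, so that $da^2=a_0^2\Lambda$. Since $d^{2-2p}\le\Lambda\le\sqrt d$, polynomial factors in $d$ can be absorbed into $\kappa$. We use the bound $\mathbb P(|\langle v,e\rangle|\ge s)\le2e^{-ds^2/2}$ for a uniform unit vector $e$.

(i) Let $\pi_0\propto\exp(-d|z|^6/2+d\bar B[z,z,z])$. On $\Omega_B$, comparison with the unit ball in polar coordinates gives $\pi_0(|z|\ge M)\le e^{-d}$ for a large absolute constant $M$. The average of $\pi_0$ over $G$ is rotation invariant. By Markov's inequality, with probability tending to one,

$$\pi_0\big(|z|\le2M,\ |\langle v,z\rangle|\ge a\big)\le e^{-da^2/(16M^2)} .$$

Take the test function

$$\varphi(z)=\min\big\{1,\ (2-|z|/M)_+,\ (2-|\langle v,z\rangle|/a)_+\big\}.$$

The density $d\pi/d\pi_0$ is proportional to $\exp(d\langle v,z\rangle^3/\eta)$. On the support of $\varphi$, this exponent has absolute value at most $8a_0da^2$. Hence

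$$\frac{\mathbb E_\pi|\nabla_z\varphi|^2}{\mathbb E_\pi\varphi^2}\lesssim a^{-2}e^{16a_0da^2}\big(e^{-d}+e^{-da^2/(16M^2)}\big).$$

For $a_0\le1/(512M^2)$, the right side is exponentially small in $\Lambda$. By Lemma A.1, the support of $\varphi$ has $\pi$-measure $o(1)$. Cauchy–Schwarz then gives $\operatorname{Var}_\pi\varphi\ge\frac12\mathbb E_\pi\varphi^2$. Returning to the variable $x$ costs only a polynomial factor.

(ii) Set $\nu_0=\min\{1,1/(300C_B)\}$, and measure time in units of $\eta^{2/3}/d$. The diffusion becomes

$$dz=\big(f(z)+3\eta^{-1}\langle v,z\rangle^2v\big)\,dt+\sqrt{2/d}\,dw,\qquad f(z)=-3|z|^4z+3\bar B[z,z],$$

and the horizon becomes $T=d\,\eta^{-2/3}e^{\kappa\Lambda}$. Let $\tilde z$ solve the equation without the signal term, with the same starting point and the same Brownian motion. Outside an event of probability at most $2e^{-d}$, we have $\|\bar B\|\le1/300$ and $|z_0|\le1/2$.

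*The radius of $\tilde z$.* By Itô's formula, $y=|\tilde z|^2$ satisfies

$$dy=\big(2-6y^3+6\bar B[\tilde z,\tilde z,\tilde z]\big)\,dt+d\mathcal M ,$$

where $\mathcal M$ is a local martingale. The drift is at least $1$ when $y\le1/2$, and at most $-1$ when $4/5\le y\le1$. Stop $\mathcal M$ when $y$ reaches $1$, so that its quadratic variation grows at rate at most $8/d$.

Outside an event of probability $O(Te^{-\kappa_2d})$, with $\kappa_2>0$ absolute, $\mathcal M$ oscillates by at most $1/40$ on each interval $[k,k+1]$ with $k\le T$ an integer. Then $|\mathcal M_t-\mathcal M_s|\le(t-s+2)/40$ for $s\le t\le T$. Consequently $y$ cannot rise from $4/5$ to $1$, it must reach $1/2$ by time $1$, and it cannot fall from $1/2$ to $1/4$. So $|\tilde z|\le1$ on $[0,T]$, and $|\tilde z|^2\ge1/4$ on $[1,T]$.

*The overlap of $\tilde z$.* Averaged over all the randomness, $\tilde z_t$ has a rotation invariant law. At each fixed time, therefore, $|\langle v,\tilde z_t\rangle|\le a|\tilde z_t|/2$ except with probability $2e^{-da^2/8}$. Apply this on a grid of mesh $a/16$. Within one cell, the drift moves the overlap by at most $a/4$, because $|f|\le4$ on the unit ball. The Brownian term moves it by more than $a/4$ with probability at most $4e^{-da/4}$. Thus $|\langle v,\tilde z_t\rangle|\le a$ on $[0,T]$, outside a further event of probability $O(Ta^{-1}e^{-da^2/8})$.

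*The coupling.* Let $D=|z-\tilde z|$. Until $D$ reaches $a$, we have $|z|\le2$ and $|\langle v,z\rangle|\le2a$. The inequality

$$\big\langle|z|^4z-|\tilde z|^4\tilde z,\ z-\tilde z\big\rangle\ge\tfrac12\big(|z|^4+|\tilde z|^4\big)D^2$$

then gives, for almost every such time,

$$\dot D\le\Big(\frac3{100}-\frac3{32}1_{\{t\ge1\}}\Big)D+12a_0a .$$

Since $D_0=0$, it follows that $D\le192a_0a$. For $a_0\le1/200$, $D$ therefore never reaches $a$, and $|z|\le2$ on $[0,T]$. If $\kappa<a_0^2/24$, the total probability of the excluded events is at most $e^{-2\kappa\Lambda}$ for large $d$. ∎
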